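# A SHORT PROOF OF THE STRONG APPROXIMATION OF DENSITY ESTIMATORS UNDER WEAK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Neumann (1998) paired a weakly dependent sample with an i.i.d. sample so that the two kernel density estimators differ uniformly by $O([n^{-1/2}+(nh^d)^{-1}]\log n)$, with probability $1-O(n^{-\lambda})$. We give a short proof of this theorem and of the underlying bound on the number of unmatched observations in hyperrectangles. The time series is turned into a Poisson sample by deleting some points and inserting others. A single elementary integral shows that the result is exactly Poisson and also controls the number of changes. We assume a stationary process with exponentially decaying $\beta$-mixing coefficients and bounded conditional densities, and a bounded kernel with compact support. The smoothness and fading-memory conditions of the original theorem are not needed.

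## 1. Introduction

A kernel estimator uses only the observations in a small window, and under weak dependence these behave almost as if they were independent. Pointwise results of this kind are given in [15]; see also [10], where the effect is called whitening by windowing. Simultaneous confidence bands and supremum-type tests require a version that holds at all locations at once.

Such a version was established by Neumann [13]. Let $X_1,\ldots,X_n$ be stationary $d$-dimensional observations with density $f$. Under conditions recalled in Section 2.1, he paired them with i.i.d. vectors $Y_1,\ldots,Y_n$ of the same density in such a way that, with high probability, every hyperrectangle $R$ of polynomially bounded size contains only
$$O\big((n^{1/2}|R|+1)\log n\big)$$
unmatched points. Here $|R|$ denotes volume. The strong approximation of kernel estimators, Theorem 2.1 in [13], follows from this bound.

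The proof in [13], which is the only one known to us, extracts both samples point by point from a Poisson process on $(0,\infty)\times\mathbb R^d$. The same device appears in [14] as the method of soft local times. It was refined in [6] to compare Markov chains and i.i.d. samples in total variation, on compact spaces and for Hölder continuous transition densities close to the stationary one. After the embedding, the argument in [13] shows that a random surface stays uniformly near the graph of $nf$, and then counts the Poisson points in a strip around this graph.

We start from the time series instead and modify it. The number $D(R)$ of points deleted or inserted in a set $R$ satisfies the exact identity
$$E\Big[2^{D(R)}\exp\Big(-\int_R|\tau_n-nf|\Big)\Big]=1,$$
where $\tau_n$ is a randomly weighted sum of the conditional densities. Hence only an *integral* of $|\tau_n-nf|$ has to be estimated, and Jensen's inequality reduces this to a martingale bound at a single point. The proof needs no strong Markov property, no coupling of blocks, no moderate deviation theorem and no uniform control of $\tau_n$. It covers all hyperrectangles, and it requires of the process only exponential $\beta$-mixing and bounded conditional densities.

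Several ingredients come from earlier work. The function $\tau_n$, the intermediate Poisson sample and the grid of marginal quantiles are taken from [13]. The Poisson property of the modified sample is an instance of Meyer's time change principle [12]; see [4] for a simple proof, [16] for general marks and [3] for Poisson approximation through compensators. The martingale by which we verify it is the likelihood ratio of a marked point process, familiar from Jacod's work [9]. Deletion and insertion are combined, under a different rule, in the super-thinning of [5]. Splitting a mixing sum into martingales along residue classes is the technique of [8] and [1], and averaging over such classes by convexity goes back to [11], Section 5. We use no result of these papers.

Section 2 contains the construction and the results, Section 3 compares the argument with the original one, and Section 4 gives the proofs.

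## 2. The pairing and its accuracy

### 2.1. *Setting and assumptions*

Let $X_1,\ldots,X_n$, $n\ge2$, be observations of a stationary process in $\mathbb R^d$ with marginal density $f$. Put $\mathscr F_i=\sigma(X_1,\ldots,X_i)$, which is the trivial $\sigma$-field for $i\le0$. The constants in the following assumptions do not depend on $n$.

**Assumption 1.** There are $C_0,C_1>0$ such that, for all $k\ge1$,
$$\beta(k):=\sup_i E\sup_{V\in\sigma(X_{i+k},\ldots,X_n)}|P(V\mid\mathscr F_i)-P(V)|\le C_0e^{-C_1k}.$$

**Assumption 2.** For $i\ge2$, the conditional distribution of $X_i$ given $\mathscr F_{i-1}$ has a density $f_i$ bounded by a constant $B$.

Conditional densities are always taken jointly measurable. We set $f_1=f$. Since $f=Ef_2$ almost everywhere, we may assume $f_1\le B$ as well.

**Assumption 3.** The kernel $K$ vanishes outside $[-1,1]^d$ and satisfies $|K|\le K_0$.

**Remark 1.** These are Assumption 1, the second half of Assumption 2, and Assumption 4 of [13]. That paper also requires the $f_i$ to be uniformly Lipschitz and to be approximable, exponentially fast in the supremum norm, by conditional densities given the recent past.

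### 2.2. *Deleting and inserting points*

A Poisson process with integrable intensity $\rho$ is a random set $\mathcal P$ consisting of a $\mathrm{Poisson}(\int\rho)$ number of i.i.d. points with density $\rho/\int\rho$. It is empty if $\int\rho=0$. Conditioning on the number of points gives
$$E\prod_{z\in\mathcal P}\psi(z)=\exp\Big(\int(\psi-1)\rho\Big)\qquad\text{for all measurable }\psi:\mathbb R^d\to[1/2,2].\tag{2.1}$$
Conversely, (2.1) determines the law of a finite random set, because step functions $\psi$ yield the joint generating function of its counts in disjoint sets.

Write $\mathcal X=\{X_1,\ldots,X_n\}$. Take i.i.d. standard exponential variables $T_1,\ldots,T_n$, independent of the observations, and define
$$\tau_i(x)=\sum_{j=1}^iT_jf_j(x),\qquad \mathscr G_i=\sigma(X_j,T_j:1\le j\le i).$$
Thus $\tau_0=0$, and $\mathscr G_i$ is trivial for $i\le0$. We modify $\mathcal X$ in two steps.

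(i) *Deletion.* Delete $X_i$ if $\tau_i(X_i)>nf(X_i)$, and keep it otherwise.

(ii) *Insertion.* Given $\mathscr G_n$, insert the points of a Poisson process with intensity $(nf-\tau_n)_+$.

One may think of $nf(x)$ as a quota for the location $x$. Observations that arrive after the quota is used up are discarded, and any unused quota is filled at the end.

Let $\mathcal Z$ be the resulting set. All points involved are almost surely distinct, since they are drawn from conditional densities. Therefore
$$D(R)=\#\big((\mathcal X\,\Delta\,\mathcal Z)\cap R\big)$$
is the number of deletions and insertions in $R$.

### 2.3. *Results*

The first lemma contains everything we need to know about the construction. It does not involve mixing.

**Lemma 2.1.** *Under Assumption 2, $\mathcal Z$ is a Poisson process with intensity $nf$, and for every Borel set $R$,*
$$E\Big[2^{D(R)}\exp\Big(-\int_R|\tau_n-nf|\Big)\Big]=1.\tag{2.2}$$

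The second lemma bounds the integral in (2.2).

**Lemma 2.2.** *Under Assumption 2, for every Borel set $R$ and every integer $1\le m\le n^{1/2}/2$,*
$$P\Big(\int_R|\tau_n-nf|>45Bmn^{1/2}|R|+1\Big)\le2e^{-m}+2n\beta(m).$$

Taking $m$ of order $\log n$ and applying a union bound leads to the next statement. A hyperrectangle is any product of $d$ intervals, bounded or not.

**Proposition 2.1.** *Let Assumptions 1 and 2 hold, and let $\lambda>0$. There is a constant $C=C(\lambda,d,B,C_0,C_1)$ such that, with probability at least $1-Cn^{-\lambda}$,*
$$D(R)\le C(n^{1/2}|R|+1)\log n\qquad\text{for all hyperrectangles }R.$$

An i.i.d. sample can be modified in the same way, so $\mathcal Z$ links the two models. For such a sample put $\mathcal Y=\{Y_1,\ldots,Y_n\}$, and let
$$\hat f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad\tilde f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-Y_i}h\Big).$$

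**Theorem 2.1.** *Let Assumptions 1 and 2 hold. On an extension of the probability space there are i.i.d. vectors $Y_1,\ldots,Y_n$ with density $f$ that have the following property. For every $\lambda>0$ there is a constant $C=C(\lambda,d,B,C_0,C_1)$ such that, on an event of probability at least $1-Cn^{-\lambda}$,*
$$\#\big((\mathcal X\,\Delta\,\mathcal Y)\cap R\big)\le C(n^{1/2}|R|+1)\log n\tag{2.3}$$
*for all hyperrectangles $R$, and*
$$\sup_{x\in\mathbb R^d}|\hat f_h(x)-\tilde f_h(x)|\le2^dCK_0\big[n^{-1/2}+(nh^d)^{-1}\big]\log n\tag{2.4}$$
*for all $h>0$ and all kernels satisfying Assumption 3.*

Inequality (2.4) gives Theorem 2.1 of [13]. Proposition 2.1, applied to each of the two samples, gives Proposition 2.1 of [13] without its side conditions.

## 3. Discussion

### 3.1. *Where does the simplification come from?*

The pair $(\mathcal X,\mathcal Z)$ is essentially the one in [13], built in the opposite order. There the Poisson process comes first. One must then show that its unused part remains Poisson after every step, and that the waiting times are independent of the extracted observations. Here the observations and the $T_i$ have the right joint law by definition. What remains is the integral (4.2), which also replaces the tail inequalities for the Poisson counts.

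The second saving is the passage from a supremum to an integral. Absolute regularity is an $L_1$ statement about conditional densities, so it applies directly to the quantity in (2.2). The estimate of the supremum in [13] uses a truncation of the memory, a coupling with independent blocks from [7], the moderate deviation theorem of [2] and a Lipschitz interpolation on a net. All four steps disappear, and with the first and the last go the two assumptions mentioned in Remark 1.

Finally, we make the quantile grid so fine that two observations far apart in time are unlikely to share any slab. Counting pairs then replaces a second blocking argument and Bernstein's inequality.

### 3.2. *Slower mixing*

Assumption 1 enters only through the final choice of $m$ in (4.5) and (4.6). Suppose instead that $\beta(k)=O(k^{-b})$, and that $\lambda>0$ and $0<\varepsilon<1/2$ satisfy $b\varepsilon\ge2d(\lambda+2)+\lambda+1$. The choice $m=\lceil n^\varepsilon\rceil$ then gives Theorem 2.1 for this $\lambda$, with $n^\varepsilon$ in place of $\log n$ and a different constant. An extension of this kind was anticipated in Remark 1(i) of [13].

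### 3.3. *Statistical applications*

Section 3 of [13] applies the approximation to bootstrap confidence bands and tests. Those applications make further use of the smoothness of $f$. We do not reprove them or claim that their assumptions can be weakened.

## 4. Proofs

**Proof of Lemma 2.1.** For a measurable function $g:\mathbb R^d\times[0,\infty)\to[1/2,2]$, put
$$L_i=g(X_i,\tau_i(X_i))\exp\Big(\int\!\!\int_{\tau_{i-1}(x)}^{\tau_i(x)}[1-g(x,u)]\,du\,dx\Big),\qquad L=\prod_{i=1}^nL_i.\tag{4.1}$$
Condition on $\mathscr G_{i-1}$. Then $\tau_{i-1}$ and $f_i$ are fixed, and $(X_i,T_i)$ has density $f_i(x)e^{-t}$. Let
$$r(t)=\int g\big(x,\tau_{i-1}(x)+tf_i(x)\big)f_i(x)\,dx\in[1/2,2].$$
The substitution $u=\tau_{i-1}(x)+sf_i(x)$ shows that the exponent in (4.1) equals $T_i-\int_0^{T_i}r(s)\,ds$. Integrating first over $X_i$ and then over $T_i$, we get
$$E(L_i\mid\mathscr G_{i-1})=\int_0^\infty r(t)\exp\Big(-\int_0^tr(s)\,ds\Big)dt=1.\tag{4.2}$$
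Hence $EL=1$. We apply this to two functions $g$.

First let $\psi$ be as in (2.1). Take $g(x,u)=\psi(x)$ if $u\le nf(x)$, and $g=1$ otherwise. Then
$$L=\prod_{X_i\text{ kept}}\psi(X_i)\cdot\exp\Big(-\int(\psi-1)\min(\tau_n,nf)\Big).$$
Apply (2.1) to the inserted points, whose intensity is $nf-\min(\tau_n,nf)$. This gives
$$E\Big(\prod_{z\in\mathcal Z}\psi(z)\Bigm|\mathscr G_n\Big)=L\exp\Big(\int(\psi-1)nf\Big).$$
Taking expectations shows that $\mathcal Z$ satisfies (2.1) with $\rho=nf$.

Next take $g(x,u)=2$ if $x\in R$ and $u>nf(x)$, and $g=1$ otherwise. Then
$$L=2^{\#\{\text{deleted points in }R\}}\exp\Big(-\int_R(\tau_n-nf)_+\Big).$$
Apply (2.1) to the inserted points with $\psi=1+\mathbf 1_R$. This gives
$$E\big(2^{D(R)}\mid\mathscr G_n\big)=2^{\#\{\text{deleted points in }R\}}\exp\Big(\int_R(nf-\tau_n)_+\Big)=L\exp\Big(\int_R|\tau_n-nf|\Big).$$
Dividing by the last exponential and taking expectations proves (2.2). $\square$

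**Proof of Lemma 2.2.** We may assume $0<|R|<\infty$. Let $p_i(x)=E(f_i(x)\mid\mathscr F_{i-m})$, the conditional density of $X_i$ given $\mathscr F_{i-m}$. Then $0\le p_i\le B$, and the definition of $\beta(m)$ gives
$$E\int|p_i-f|\le2\beta(m).\tag{4.3}$$
Put $\xi_i(x)=[T_if_i(x)-p_i(x)]/B$. For $1\le k\le m$, let $S_k(x)$ be the sum of the $\xi_i(x)$ over $1\le i\le n$ with $i\equiv k \pmod m$. Then
$$\int_R|\tau_n-nf|\le B\sum_{k=1}^m\int_R|S_k|+\sum_{i=1}^n\int|p_i-f|.\tag{4.4}$$
By (4.3) and Markov's inequality, the last sum exceeds $1$ with probability at most $2n\beta(m)$.

Fix $x$ and set $\theta=mn^{-1/2}\le1/2$. The variable $\xi_i(x)$ is $\mathscr G_i$-measurable, has conditional mean zero given $\mathscr G_{i-m}$, and satisfies $|\xi_i(x)|\le T_i+1$. Since $e^y\le1+y+y^2e^{|y|}/2$,
$$E\big(e^{\pm\theta\xi_i(x)}\mid\mathscr G_{i-m}\big)\le1+\frac{\theta^2}2E\big[(T_1+1)^2e^{(T_1+1)/2}\big]=1+13\sqrt e\,\theta^2\le e^{22\theta^2}.$$
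Each $S_k(x)$ has at most $2n/m$ terms, with indices $m$ apart. Successive conditioning therefore yields $Ee^{\theta|S_k(x)|}\le2e^{44m}$. By Jensen's inequality, the average
$$A=\frac1{m|R|}\sum_{k=1}^m\int_R\theta|S_k(x)|\,dx$$
also satisfies $Ee^A\le2e^{44m}$. Thus $P(A>45m)\le2e^{-m}$. The first term on the right of (4.4) equals $Bn^{1/2}|R|A$, which proves the lemma. $\square$

**Proof of Proposition 2.1.** Let $1\le m\le n^{1/2}/2$ and $N\ge1$ be integers.

(i) *A fixed set.* By (2.2) and Markov's inequality, $D(R)\log2\le\int_R|\tau_n-nf|+m$ except with probability $e^{-m}$. Together with Lemma 2.2, this gives
$$P\big(D(R)>m(65Bn^{1/2}|R|+3)\big)\le3e^{-m}+2n\beta(m).$$

(ii) *Thin slabs.* In each coordinate direction, cut $\mathbb R^d$ at marginal quantiles into $N$ slabs, each of probability $1/N$ under $f$. Fix a direction and indices $j\le i-m$. The slab $S$ containing $X_j$ is determined by $\mathscr F_{i-m}$, so (4.3) gives
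$$P(X_i\in S)=E\int_Sp_i\le\frac1N+\frac12E\int|p_i-f|\le\frac1N+\beta(m).$$
Moreover, the expected number of pairs of points of $\mathcal Z$ in a given slab is $(n/N)^2/2$. Sum the first bound over directions and pairs of indices, and the second over the $dN$ slabs. Except with probability $dn^2(1/N+\beta(m))$, every slab then contains at most $m$ points of $\mathcal X$ and at most one point of $\mathcal Z$.

(iii) *All hyperrectangles.* The cuts form a grid, and at most $N^{2d}$ nonempty hyperrectangles are unions of its cells. Apply (i) to each of them. For an arbitrary hyperrectangle $R$, shrink each side to the union of the grid intervals it contains. The resulting set $R'\subseteq R$ is empty or a grid hyperrectangle, and $R\setminus R'$ is covered by $2d$ slabs. On the event in (ii), therefore, $D(R)\le D(R')+2d(m+1)$. Consequently,
$$D(R)\le m\big(65Bn^{1/2}|R|+3+4d\big)\qquad\text{for all hyperrectangles }R,\tag{4.5}$$
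except on an event of probability at most
$$N^{2d}\big(3e^{-m}+2n\beta(m)\big)+dn^2\big(1/N+\beta(m)\big).\tag{4.6}$$

Choose $N=\lceil n^{\lambda+2}\rceil$ and $m=\lceil c\log n\rceil$, where $c=[2d(\lambda+2)+\lambda+1]/\min(1,C_1)$. By Assumption 1, (4.6) is $O(n^{-\lambda})$. The condition $m\le n^{1/2}/2$ fails for only finitely many $n$, and we enlarge $C$ so that $Cn^{-\lambda}\ge1$ for these. $\square$

**Proof of Theorem 2.1.** An i.i.d. sample $Y'=(Y_1',\ldots,Y_n')$ with density $f$ satisfies Assumptions 1 and 2. Let $\mathcal Z'$ be the set obtained from it as in Section 2.2. By Lemma 2.1, $\mathcal Z'$ and $\mathcal Z$ have the same law. Draw $Y=(Y_1,\ldots,Y_n)$ from the conditional distribution of $Y'$ given $\mathcal Z'$, evaluated at $\mathcal Z$. Then $(Y,\mathcal Z)$ has the law of $(Y',\mathcal Z')$.

In particular, the $Y_i$ are i.i.d. with density $f$, and Proposition 2.1 applies to both $\mathcal X\,\Delta\,\mathcal Z$ and $\mathcal Y\,\Delta\,\mathcal Z$. The union of these two sets contains $\mathcal X\,\Delta\,\mathcal Y$, which proves (2.3).

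Common points cancel in the difference of the estimators, so
$$|\hat f_h(x)-\tilde f_h(x)|\le\frac{K_0}{nh^d}\,\#\big((\mathcal X\,\Delta\,\mathcal Y)\cap(x+[-h,h]^d)\big).$$
The cube has volume $(2h)^d$, and (2.4) follows from (2.3). $\square$
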